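\documentclass[fleqn,aps,prb,twocolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem*{theorem}{Theorem}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Ideal renormalization group and conditional mutual information,\\
one gate at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The entropy of a macroscopic region typically diverges as the lattice is
refined, but the conditional mutual information (CMI) need not.
Chen recently showed that, for regions of fixed shape with $B$ separating $A$
from $C$, the CMI $I(A:C|B)$ is UV-finite if the state admits a locally
reversible renormalization group (RG) with bounded on-site dimension.
Here we give a simpler proof of this theorem.
We run the RG circuit in its given order and let $A$ and $C$ absorb the output
of every gate that touches them.
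By the chain rule and data processing, the CMI cannot decrease until the RG
reaches the scale of the buffer, where $A$ has a bounded number of sites.
The proof needs no partial circuits and no recovery channels, and it gives an
explicit constant.
\end{abstract}

\maketitle

\section{Introduction}

The entropy of a large region is usually dominated by physics at the lattice
scale. Which combinations of entropies stay finite when that scale is sent to
zero? A natural candidate is the conditional mutual information (CMI)
\begin{equation}
I(A:C|B)=I(AB:C)-I(B:C),
\label{eq:cmi}
\end{equation}
where $I(P:Q)=S(P)+S(Q)-S(PQ)$ is the mutual information and $B$ is a buffer
separating $A$ from $C$. The decay of the CMI is used to characterize
mixed-state phases~\cite{SangHsieh,SangEtAl}, and its UV finiteness is an
assumption behind recent constraints on nonequilibrium renormalization group
(RG) flows~\cite{ChenGrover}.

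Chen~\cite{Chen} found a sufficient condition: the CMI is bounded in the
fixed-shape scaling limit if the state admits an \emph{ideal} (locally
reversible) RG in the sense of Ref.~\cite{SangZouHsieh}, with bounded on-site
dimension. That proof, the only one we know of, takes the RG circuit apart. It
first applies the gates outside multiscale tubes around the interfaces. It
then splits the system into ten bulk and interface factors, regroups them by
strong subadditivity (SSA), and applies the postponed gates. Reversibility
depends on the input state, and postponing gates changes the inputs. A
separate lemma, proved by undoing gates with their recovery channels, is
therefore needed to show that the gates remain reversible.

Must the circuit be taken apart? We show that it is enough to move the
\emph{regions} and leave the circuit alone. If the regions are updated after
every gate, each gate acts on exactly the state for which it was assumed to be
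reversible. The theorem then reduces to an inequality for a single gate, which
follows from one use of the chain rule together with data processing.

Several ingredients come from earlier work. Enlarging $A$ and $C$ across the
interfaces and finishing with a dimension bound is the strategy of
Ref.~\cite{Chen}, and the causal-cone estimate is the usual one for
MERA~\cite{Vidal}. Deforming regions by a monotonicity property so that gates
can be removed is also used in the study of topological
invariants~\cite{KimEtAl,HsiehEtAl}. Closest to our argument, Yi
\emph{et al.}~\cite{Yi} enlarge $A$ and $C$ to their light cones to show that
finite-depth locally reversible circuits preserve the decay of the CMI (see
Ref.~\cite{Negari} for an extension to approximate reversibility). They treat
the mutual information by data processing, but for the CMI they pass to an
approximate recovery map and back. The resulting prefactors grow with the
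regions, which is harmless for decay but does not give a uniform bound.

Our results are:

(a) For a state with an ideal RG of bounded on-site dimension, we prove
Chen's theorem with an explicit constant (Sec.~\ref{sec:proof}). The proof
holds in every spatial dimension, for the annular geometry and for other fixed
shapes in which $B$ separates $A$ from $C$ (Sec.~\ref{sec:geometry}).

(b) We give a three-dimensional example showing that separation by $B$ cannot
be replaced by a macroscopic distance between $A$ and $C$ alone
(Sec.~\ref{sec:example}). The example plays no role in the proof.

In Sec.~\ref{sec:conclusion} we also note what the argument gives when the RG
is not ideal.

\section{Real-space renormalization and conditional mutual information}
\label{sec:framework}

We use the setting of Refs.~\cite{SangZouHsieh,Chen}. An RG with blocking
factor $b>1$ is a sequence of states $\rho=\rho^{(0)},\rho^{(1)},\ldots$, each
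obtained from the previous one by a circuit of local channels, called gates.
We do not rescale lengths. The finitely many sites of $\rho^{(r)}$ are thus
points of $\mathbb R^d$ (or of a torus) at mutual distance at least $b^r$,
with distances measured in the maximum norm. Once a single site is left, the
remaining steps are trivial.

A gate replaces a nonempty set $X$ of input sites by a set $X'$ of output
sites. A fresh ancilla counts as an extra output of a gate on a nearby site.
Locality means that the step from $\rho^{(r)}$ to $\rho^{(r+1)}$ has depth at
most $T$, and that $X\cup X'$ has diameter at most $wb^r$ for each of its
gates. The positive constants $T$ and $w$ depend neither on $r$ nor on the
system size. Along any chain of gates in the first $k$ steps, each feeding the
next, the diameters therefore add up to at most
\begin{equation}
Tw\sum_{r=0}^{k-1}b^r<vb^k,\qquad v=\frac{Tw}{b-1}.
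\label{eq:cone}
\end{equation}

The gates are applied one at a time in causal order. The RG is \emph{ideal} if
each gate is \emph{correlation preserving} on the state it receives, that is,
\begin{equation}
I(X':\bar X)=I(X:\bar X),
\label{eq:cp}
\end{equation}
where $\bar X$ consists of all other sites. Here and below, a quantity
containing a primed region is evaluated after the gate.

We use three standard facts about finite-dimensional quantum systems, in which
the conditioning system $W$ may be empty:
\begin{itemize}
\item \textit{Chain rule}:\\
$I(P:QR|W)=I(P:Q|W)+I(P:R|QW)$.
\item \textit{Data processing}, a form of SSA~\cite{LiebRuskai}: a channel on
$P$, such as a partial trace, cannot increase $I(P:Q|W)$.
\item \textit{Dimension bound}~\cite{ArakiLieb}:\\
$I(P:Q|W)\le I(P:QW)\le2\log\dim P$.
\end{itemize}
If a gate can be undone on its input state by a channel from $X'$ to $X$, data
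processing in both directions gives Eq.~\eqref{eq:cp}. Our definition thus
covers every locally reversible RG in the sense of Ref.~\cite{Chen}. The
converse also holds~\cite{Petz,SangZouHsieh}, but we will not need it.

\subsection{Ideal RG bounds the conditional mutual information}
\label{sec:proof}

\begin{theorem}
Let $\rho$ admit an ideal RG in which every site of every $\rho^{(r)}$ has
dimension at most $d_*$. Partition the sites of $\rho$ into regions $A,B,C,D$
such that $A$ fits in a cube of side $L$ and
\begin{equation}
\dist(A,C)\ge\ell,\qquad\dist(B,D)\ge\ell
\label{eq:separation}
\end{equation}
for some $\ell\ge2v$, the distance to an empty region being infinite. Then
\begin{equation}
I_\rho(A:C|B)\le2\big[1+2vb\,(1+L/\ell)\big]^d\log d_*.
\label{eq:bound}
\end{equation}
\end{theorem}

In the annular geometry of Ref.~\cite{Chen}, $A$ is surrounded by a shell $B$,
then by a shell $C$, and $D$ is the rest. Eq.~\eqref{eq:separation} holds with
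$\ell$ the thickness of the thinner shell. In the fixed-shape scaling limit,
$\ell\to\infty$ while $L/\ell$ stays bounded, so Eq.~\eqref{eq:bound} says
that the CMI is UV-finite.

\paragraph*{Proof.}
Regard $A,B,C,D$ as labels on the sites. Call a gate \emph{admissible} if its
inputs do not carry both of the labels $A$ and $C$, nor both of the labels $B$
and $D$. After an admissible gate, untouched sites keep their labels, and
\begin{quote}
all outputs get the label $A$ if some input has label $A$, the label $C$ if
some input has label $C$, and otherwise the label ($B$ or $D$) shared by all
inputs.
\end{quote}
We first show that this update cannot decrease the CMI. We then repeat it
until the lattice spacing is comparable to $\ell$.

\emph{Step 1: One gate.---}
We claim that an admissible, correlation-preserving gate satisfies
\begin{equation}
I(A:C|B)\le I(A':C'|B').
\label{eq:onegate}
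\end{equation}
If $X\subseteq D$, the state of $ABC$ does not change. Otherwise, by the
symmetry between $A$ and $C$, we may assume that $X$ is disjoint from $C$.
Then $C'=C$ and the outputs are labeled $A$ or $B$. Writing $Y=AB\setminus X$
and $Z=D\setminus X$, we have $A'B'=X'Y$ and $\bar X=YCZ$.

The chain rule gives
\begin{equation}
\begin{aligned}
I(X:\bar X)={}&I(X:Y)+I(X:C|Y)\\
&+I(X:Z|YC).
\end{aligned}
\label{eq:chain}
\end{equation}
The gate cannot increase any of the three terms, and by Eq.~\eqref{eq:cp} it
preserves their sum. Hence it preserves each term, and in particular
$I(X':C|Y)=I(X:C|Y)$. Adding the unchanged quantity $I(Y:C)$ and using
$AB\subseteq XY$, we find
\begin{equation}
I(A'B':C)=I(XY:C)\ge I(AB:C).
\label{eq:first}
\end{equation}
On the other hand, $B'$ is obtained from $B$ alone by a channel: the gate
itself if $X\subseteq B$, and the partial trace over $X\cap B$ otherwise. Thus
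\begin{equation}
I(B':C)\le I(B:C).
\label{eq:second}
\end{equation}
Subtracting Eq.~\eqref{eq:second} from Eq.~\eqref{eq:first} gives
Eq.~\eqref{eq:onegate}.

\emph{Step 2: Iteration and counting.---}
Choose the integer $k\ge0$ with $2vb^k\le\ell<2vb^{k+1}$, and run the first
$k$ RG steps. An output always inherits the label of an input, so every label
can be traced back to its original region through a chain of gates. By
Eq.~\eqref{eq:cone}, if a gate has an input labeled $P$, then all of its sites
lie at distance less than $\ell/2$ from the original region $P$. By
Eq.~\eqref{eq:separation}, no site is that close to both $A$ and $C$, or to
both $B$ and $D$. Each gate in turn is therefore admissible.

Let $A_k,B_k,C_k$ be the resulting regions of $\rho^{(k)}$. Step~1 and the
dimension bound give
\begin{equation}
\begin{aligned}
I_\rho(A:C|B)&\le I_{\rho^{(k)}}(A_k:C_k|B_k)\\
&\le2|A_k|\log d_*.
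\end{aligned}
\end{equation}
The sites of $A_k$ lie in a cube of side $L+\ell$, and their spacing is at
least $b^k>\ell/(2vb)$. Hence $|A_k|\le[1+2vb(L+\ell)/\ell]^d$, which proves
Eq.~\eqref{eq:bound}. \hfill$\square$

\subsection{Other separating geometries}
\label{sec:geometry}

Ref.~\cite{Chen} also states its result for other fixed shapes in which $B$
separates $A$ from $C$. We take this to mean that the complement of $B$
consists of two sides, one containing $A$ and the other containing $C$, at a
distance $\ell$ proportional to the side $L$ of a cube containing $ABC$.

Such a buffer may touch $D$. In that case, move every site of $D$ at distance
less than $\ell$ from $B$ into $A$ or $C$, according to its side. By data
processing, this cannot decrease the CMI. The new regions satisfy
Eq.~\eqref{eq:separation}, and the new $A$ fits in a cube of side $L+2\ell$.
Eq.~\eqref{eq:bound} therefore holds with $L$ replaced by $L+2\ell$, and the
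CMI is again UV-finite.

The theorem also applies directly to three consecutive macroscopic intervals
on a line, or on a ring with $A$ and $C$ macroscopically separated, since it
allows $D$ to touch both $A$ and $C$. With $B$ empty, it bounds the mutual
information of two separated regions, an extension already pointed out in
Ref.~\cite{Chen}.

\subsection{Distance alone is not sufficient}
\label{sec:example}

Can the second condition in Eq.~\eqref{eq:separation} simply be dropped? It
cannot, as we now show by stacking classical versions of Bravyi's example of
spurious topological entanglement entropy (described in Ref.~\cite{ZouHaah}).

Place a bit on each site $(i,j,z)$ of a large periodic cubic lattice. The
plane $z=0$ carries independent uniform bits $x_{i,j}$, the plane $z=1$
carries $y_{i,j}=x_{i,j}\oplus x_{i+1,j}$, and all other bits are zero. Two
layers of CNOT gates reset every $y_{i,j}$ and leave a product state, which
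can then be decimated. Unitary gates and the removal of uncorrelated sites
both obey Eq.~\eqref{eq:cp}, so this is an ideal RG with $d_*=2$.

Now take the boxes
\begin{equation}
\begin{aligned}
A&=(-n,0]\times(0,n]\times(-n,n],\\
B&=(0,n]\times(0,n]\times(0,n],\\
C&=(n,2n]\times(0,n]\times(-n,n],
\end{aligned}
\end{equation}
which have fixed shapes and $\dist(A,C)>n$. The $n$ rows $j=1,\ldots,n$ are
independent, so consider one and drop its index. The bits in $A$ are
equivalent to $x_{1-n},\ldots,x_1$, those in $C$ to
$x_{n+1},\ldots,x_{2n+1}$, and those in $B$ to $y_1,\ldots,y_n$. Given $B$,
the bit $x_1$ is uniform and determines
$x_{n+1}=x_1\oplus y_1\oplus\cdots\oplus y_n$, while each of the other listed
$x_i$ is independent of all the rest. Every row contributes $\log2$, and so
\begin{equation}
I(A:C|B)=n\log2\to\infty.
\end{equation}
This does not contradict the theorem of Ref.~\cite{Chen}, because $B$ lies
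between $A$ and $C$ without separating them.

\section{Conclusion and Outlook}
\label{sec:conclusion}

We have reproved that an ideal RG with bounded on-site dimension makes the CMI
across a separating buffer of fixed shape UV-finite. The only entropic step
before the dimension bound is the one-gate inequality in
Eq.~\eqref{eq:onegate}. Geometry enters only to ensure that the gates are
admissible and to count the sites left at the end.

The same argument applies to a local RG of bounded on-site dimension that is
not ideal. Suppose a gate $g$ loses mutual information
$\epsilon_g=I(X:\bar X)-I(X':\bar X)$. The three terms in
Eq.~\eqref{eq:chain} then decrease by nonnegative amounts that sum to
$\epsilon_g$, so the middle one decreases by at most $\epsilon_g$. Nothing
else in the proof uses Eq.~\eqref{eq:cp}. Under the same geometric
assumptions, Eq.~\eqref{eq:bound} therefore holds with $\sum_g\epsilon_g$
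added to its right-hand side, where the sum runs over the gates of the first
$k$ steps.

This sum has extensively many terms, so it yields UV finiteness only when the
total loss stays bounded. We leave open whether a weaker condition on the
losses is enough.

\end{document}
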